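# On the Price of Stability in Chain of Thought: A Topological Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Dong, Cesari, and Mao bound the error of Chain of Thought (CoT) by an amplification factor, provided that the rule generating the intermediate questions is stable, that is, Lipschitz. We determine what this proviso costs when the rule may be designed for the task.

Let questions and answers lie in $\mathbb R^n$, and put $N_K(n)=1+(n+1)+\dots+(n+1)^{K-1}$. We construct a task that greedy decoding solves in $K$ steps with no error amplification, but on which every continuous rule with fewer than $N_K(n)$ steps fails, even given exact intermediate answers. The count is sharp: every $K$-step rule can be made stable, with essentially the same guarantee, using $N_K(n)$ questions and one step that writes down the answer.

On a variant of the task, the minimax risk of stable rules equals the amplification bound of Zhang et al. at every length from $K$ to $N_K(n)-1$, while greedy decoding still amplifies nothing. Finally, a superpolynomial price persists for randomly drawn ground truths. Thus insisting on stability can itself be the cause of exponential error growth.

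## 1 Introduction

Large language models often solve a hard question by posing and answering a sequence of easier ones, a procedure known as Chain of Thought, or CoT [2]. Each question is built from earlier answers, so an early error can spread to the rest of the chain.

Zhang, Dong, Cesari, and Mao [1] study this effect by separating the *answer map*, which answers questions, from the *chain rule*, which chooses them. They show that an unstable chain rule can turn a small error into an arbitrarily large one. For stable rules, they bound the growth of the error by a factor $\alpha_K$, which may be exponential in the number $K$ of steps, and they give an instance attaining the bound.

Both negative results concern a chain rule chosen to behave badly. In the instance attaining $\alpha_K$, asking the original question directly has zero risk. This leaves two questions. Can the amplification factor be avoided by choosing a better stable rule? And is anything lost by considering only stable rules?

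We answer both through one mechanism. A problem may have several valid continuations, any of which leads to the right answer. A discontinuous rule picks one. A continuous rule cannot jump from one to another, so somewhere it must pursue several at once. When answers have $n$ coordinates, it can be forced to pursue $n+1$ continuations, and this can happen simultaneously at every node it explores.

**Our contributions.** The results are listed below, and Section 5 compares them with earlier work.

- We determine the price of stability. Replacing $K$ arbitrary steps by stable ones can require $N_K(n)=\sum_{j<K}(n+1)^j$ questions, and that many always suffice, followed by one output step (Theorems 1 and 2). On the real line, the price is $2^K-1$.
- We show that the bound of [1] cannot be improved by redesigning the rule, even with exponentially many extra steps. It is the exact minimax risk of stable rules on a task where an unstable $K$-step rule amplifies nothing (Theorem 3).
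- We show that the obstruction is not confined to exceptional ground truths. For random ones, stable rules need $(\Omega(n))^{K-1}$ steps in high dimension, and $\exp(\Omega(\sqrt{K\log K}))$ steps on the real line (Theorem 4 and Corollary 1).

## 2 Formalizing the price of stability

### 2.1 Tasks and worst-case reasoning risk

Let $\mathcal X=\mathbb R^n$ with the maximum norm $\|\cdot\|$, and let the loss be $\|u-v\|$. Following [1], an *$L$-step chain rule* $D$ consists of maps $D^{(k)}\colon\mathcal X^{2k-1}\to\mathcal X$ for $k\in[L]$. Its *run* on a prompt $x$ with an answer map $f\colon\mathcal X\to\mathcal X$ is
$$q_k=D^{(k)}(x,q_1,a_1,\dots,q_{k-1},a_{k-1}),\qquad a_k=f(q_k),$$
and its output is $A_{D,f}(x)=a_L$. Changing $f$ outside $\{q_1,\dots,q_L\}$ does not change the run.

A map $\psi\colon\mathcal X^j\to\mathcal X$ is *$\delta$-stable* if $\|\psi(z)-\psi(z')\|\le\sum_i\delta_i\|z_i-z_i'\|$ for some constants $\delta_i\ge0$ with sum at most $\delta$. A rule is $\delta$-stable, or continuous, if all its steps are. It is *stable* if it is $\delta$-stable for some finite $\delta$. Stable rules are continuous.

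For $K\ge2$, the amplification factor [1, Lemma 4] is
$$\alpha_K(\phi,\delta)=\max_{0\le j\le K-2}\ \delta^{K-2-j}\sum_{i=0}^{j}(\phi\delta)^i .$$
Suppose that $D$ is a $\delta$-stable $K$-step rule, $f$ is $\phi$-stable, and $\sup_q\|f(q)-g(q)\|\le\varepsilon$. If $x$ is *recoverable*, meaning $A_{D,g}(x)=g(x)$, then [1, Corollary 1] gives
$$\|A_{D,f}(x)-g(x)\|\le\bigl(1+\phi\delta\,\alpha_K(\phi,\delta)\bigr)\,\varepsilon. \tag{1}$$

Comparing rules requires two adjustments. The rule must be chosen without knowing the ground truth $g$, or it could have the answer built in. Also, $f$ should be accurate only on elementary questions, as in the arithmetic example of [1], or the one-step rule $q_1=x$ would already have error at most $\varepsilon$.

**Definition 1.** A *task* consists of a class $\mathcal G$ of ground truths, a set $S\subseteq\mathcal X$ of elementary questions, and a finite set $P$ of prompts. A hypothesis $f$ is *$\varepsilon$-accurate for $g$* if $\|f(q)-g(q)\|\le\varepsilon$ for all $q\in S$. The *worst-case reasoning risk* of $D$ is
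$$R_\varepsilon(D)=\sup\bigl\{\|A_{D,f}(x)-g(x)\| :\ g\in\mathcal G,\ x\in P,\ f\text{ is $\varepsilon$-accurate for }g\bigr\}.$$
We write $R^\phi_\varepsilon(D)$ when the supremum is restricted to $\phi$-stable $f$. Thus $R^\phi_\varepsilon\le R_\varepsilon$.

A rule's output must come from the answer map. To let a rule write down a value that it has worked out, we use the following property. It corresponds to the convention in [1, Example 1] that a numeral evaluates to itself.

**Definition 2.** A task *has copy questions* if there are $B>0$ and a Lipschitz map $e\colon\mathcal X\to\mathcal X$ such that every $g\in\mathcal G$ is bounded in norm by $B$, and $e(a)\in S$ and $g(e(a))=a$ whenever $\|a\|\le B$.

### 2.2 The tree task

Our lower bounds use a task in which each intermediate answer indicates which continuations are valid, and all valid derivations lead to the same final answer.

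Fix integers $h\ge2$ and $m\ge1$, and put $r=mn$. Fix $\phi>0$, two distinct final answers $y_+,y_-\in\mathcal X$ of norm at least $2$, and $B\ge\max\|y_\pm\|$. Put $M=\|y_+-y_-\|/2$.

**Derivations.** Take a tree with $h$ levels in which every internal node $v$ has a child $v\sigma$ for each $\sigma\in\{\pm1\}^r$. Each internal node carries a *hint* $p_v\in[-1,1]^r$. Let $H$ be the cube of all collections $p=(p_v)$.

A leaf is *$t$-valid for $p$* if every edge $v\to v\sigma$ on its path from the root satisfies $\sigma_ip_{v,i}>-t$ for all $i\in[r]$. *Valid* means $\tfrac12$-valid. A *cut for $p$* is a set of nodes that meets the path of every valid leaf, where a path includes both of its ends.

**Questions.** Choose points of $\mathcal X$, called *sites*, at mutual distance at least $4B/\phi$. There are $m$ sites for each internal node, one for each leaf, one copy site $s_{\rm c}$, and the prompt $x_0$. The *cell* of a site is the open ball of radius $2B/\phi$ around it, so cells are disjoint. A run *visits* a node if it asks a question in the cell of one of that node's sites.

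Let $\operatorname{clip}(a,t)$ truncate each coordinate of $a$ to $[-t,t]$. Given a $\phi$-stable *local answer* $\psi_s\colon\mathcal X\to\mathcal X$ for each site $s$, define an answer map by
$$g(s+z)=\operatorname{clip}\bigl(\psi_s(z),\ \min\{B,\,2B-\phi\|z\|\}\bigr)\qquad\text{for }\|z\|<2B/\phi, \tag{2}$$
and by $g=0$ outside the cells. This map is $\phi$-stable and bounded by $B$ (Lemma 1). Moreover, $g(s+z)=\psi_s(z)$ whenever $\phi\|z\|\le B$ and $\|\psi_s(z)\|\le B$.

**Ground truths.** For $p\in H$, a cut $C$ for $p$, and $y\in\{y_+,y_-\}$, the ground truth $g_{p,C,y}$ has the following local answers:

- the constant $y$ at the prompt and at all sites of nodes in $C$;
- the $m$ consecutive length-$n$ blocks of $p_v$, as constants, at the $m$ sites of an internal node $v\notin C$;
- the constant $0$ at leaves outside $C$;
- the map $z\mapsto\phi z$ at the copy site.

The class $\mathcal G$ consists of all these maps, $P=\{x_0\}$, and $S$ is the complement of the cell of $x_0$. The task has copy questions, with $e(a)=s_{\rm c}+a/\phi$.

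## 3 Benefit of instability

The *greedy rule* starts at the root and asks the $m$ sites of the current internal node $v$. If an answer has norm above $3/2$, it repeats that question until the end. Otherwise it moves to $v\sigma$, where $\sigma$ lists the signs of the $r$ coordinates just received, with zero counted as positive. On reaching a leaf, it asks that leaf's site.

The rule has $m(h-1)+1$ steps. It is greedy decoding over the vocabulary $\{\pm1\}^r$, since $\sigma$ maximizes the inner product with the received vector.

**Proposition 1.** *For $0\le\varepsilon\le1/4$, the greedy rule satisfies $R_\varepsilon\le\varepsilon$.*

*Proof.* Let $f$ be $\varepsilon$-accurate for $g_{p,C,y}$. At nodes in $C$, its answers are within $\varepsilon$ of $y$ and have norm at least $7/4$. At other nodes they have norm at most $5/4$. So the rule stops at the first node of $C$ that it meets, with error at most $\varepsilon$. Every move before that satisfies $\sigma_ip_{v,i}\ge-\varepsilon>-1/2$. If the rule meets no internal node of $C$, it therefore reaches a valid leaf, which must lie in $C$. ∎

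The guarantee does not depend on the depth, and it holds for discontinuous hypotheses too. The runs with $f$ and with $g$ may follow entirely different branches without harm.

## 4 Cost of stability

### 4.1 No short stable rule

**Theorem 1.** *Let $n\ge1$ and $K\ge2$. Consider the tree task with $m=1$ and $h=K$, on which the greedy rule takes $K$ steps. Let $D$ be a continuous rule with fewer than*
$$N_K(n)=\frac{(n+1)^K-1}{n}$$
*steps. Then there are ground truths $g_\pm$ with $g_\pm(x_0)=y_\pm$, and $\phi$-stable hypotheses $f_\pm$ equal to $g_\pm$ on $S$, such that the runs of $D$ with $f_+$ and $f_-$ are identical. In particular, $R_0^\phi(D)\ge M$.*

The full proof is in Appendix A.1.

*Proof sketch.* Run $D$ with an answer map that gives the hints $p$ but never reveals a final answer. If every valid path contains an unvisited node, the final answer can be hidden at those nodes. So a successful rule must visit a whole valid path for every $p$. By continuity, this gives an open cover of $H$ indexed by leaves.

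Now push each hint away from the children currently being explored. At a Brouwer fixed point these pushes cancel. Generic vectors in $\mathbb R^n$ can cancel only in groups of at least $n+1$, so every explored internal node has $n+1$ explored children. ∎

Risk $M$ is trivial, since it is achieved by copying $(y_++y_-)/2$. The proof uses only continuity, so the two identical runs also exist for rules that are stable in any other metric with the usual topology.

### 4.2 A tight bound on the length of stable rules

**Theorem 2.** *Consider any task in $\mathbb R^n$ with copy questions, any $K$-step chain rule $D$, and any $0\le\varepsilon<\varepsilon'$. There is a stable rule $D'$ with $N_K(n)+1$ steps, the last of which is a copy question, such that*
$$R_\varepsilon(D')\le R_{\varepsilon'}(D)+\varepsilon .$$

The full proof is in Appendix A.2.

*Proof sketch.* Among $n+1$ suitably shifted grids, at least one rounds any given answer with a margin. We round each answer on all of them and continue one simulation of $D$ per grid. On inputs with a margin, the next question is locally constant, and it extends to a Lipschitz map. The last step averages the simulations, weighted by their margins. ∎

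The two runs in Theorem 1 are identical, so no processing of the transcript can tell them apart. Hence, apart from the step that writes down the answer, the price of stability is exactly $N_K(n)$ questions.

### 4.3 The amplification factor as a minimax risk

The next result makes (1) a lower bound for all short stable rules at once, whatever their stability constants.

**Theorem 3.** *Let $n\ge1$, $K\ge2$, $\phi,\delta>0$, and $0<\varepsilon\le1/8$. There is a task in $\mathbb R^n$ with $\phi$-stable ground truths and the following properties.*

1. *For every $L$ with $K\le L<N_K(n)$,*
$$\min_{D\text{ continuous, }L\text{ steps}}R^\phi_\varepsilon(D)=\bigl(1+\phi\delta\,\alpha_K(\phi,\delta)\bigr)\,\varepsilon .$$
*The minimum is attained by a $\delta$-stable rule under which the prompt is recoverable for every ground truth.*
2. *A discontinuous $K$-step rule has $R_\varepsilon\le\varepsilon$.*
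3. *A stable rule with $N_K(n)+1$ steps has $R_\varepsilon\le3\varepsilon$.*

The full proof is in Appendix A.3.

*Proof sketch.* We add to the tree task a second derivation of the answer, modelled on the extremal chain of [1, Theorem 3]. A $\delta$-stable rule can follow it, but an $\varepsilon$-accurate hypothesis can erase all the information it carries. What remains is the tree, where Theorem 1 applies. ∎

For example, take $n=1$ and $\phi\delta>1$. Every stable rule with fewer than $2^K-1$ steps then amplifies the error by at least $(\phi\delta)^{K-1}$, although $K$ greedy steps do not amplify it at all.

### 4.4 Typical ground truths

Theorem 1 tailors the ground truth to the rule. We now draw it independently of the rule. Let $\theta$ be uniform on $H$, let $V(\theta)$ be its set of valid leaves, and put $g_\theta^\pm=g_{\theta,V(\theta),y_\pm}$.

We say that $D$ is *$\varepsilon$-defeated at $\theta$* if there are $\phi$-stable hypotheses $f_\pm$, $\varepsilon$-accurate for $g^\pm_\theta$, whose runs are identical. In that case $D$ has error at least $M$ for one of the two signs.

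**Theorem 4.** *Consider any tree task, and let $0<\varepsilon\le1/4$. A continuous rule with $L<(1+\varepsilon r/4)^{h-1}$ steps is $\varepsilon$-defeated with probability at least $1-Le^{-\varepsilon r/16}$.*

The full proof is in Appendix A.4.

*Proof sketch.* For hitting a closed set, moving all coordinates of a random point by up to $\varepsilon$ is at least as effective as moving a random $\varepsilon/2$ fraction of them freely. If every node had its share of free coordinates, the fixed-point argument would apply.

The tree is too large for this to hold at every node. So we first find a defeating point as though it held, and only then reveal which nodes fall short. The defeat depends on at most $L$ nodes, so it usually survives. ∎

**Corollary 1.** *Fix $0<\varepsilon\le1/4$.*

1. *Let $n,K\ge2$ satisfy $\varepsilon n\ge32K\ln n$. On the task of Theorem 1, every continuous rule with at most $(\varepsilon n/4)^{K-1}$ steps is $\varepsilon$-defeated with probability at least $1-e^{-\varepsilon n/32}$.*
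2. *Let $n=1$, let $K$ be sufficiently large, and put $T=\exp\bigl(\tfrac{\varepsilon}{32}\sqrt{K\ln K}\bigr)$. There is a tree task on which the greedy rule takes at most $K$ steps, while every continuous rule with at most $T$ steps is $\varepsilon$-defeated with probability at least $1-1/T$.*

*Proof.* For the first part, $r=n$ and $L\le n^K\le e^{\varepsilon n/32}$. For the second, take $r=m=\lceil\sqrt{K\ln K}\rceil$ and $h=1+\lfloor(K-1)/r\rfloor$. Then $(h-1)\ln(1+\varepsilon r/4)=(\tfrac12+o(1))\sqrt{K\ln K}>\ln T$ and $e^{\varepsilon r/16}\ge T^2$. In both cases, apply Theorem 4. ∎

## 5 Additional related work

**Chain of Thought.** Since [1], Li et al. [3] have bounded error growth by products of Jacobian norms, and Liang et al. [4] have proved a tight additive bound under argmax decoding. These results analyze a given reasoning procedure, whereas our lower bounds range over all continuous ones. In imitation learning, Simchowitz et al. [9] show that smooth deterministic policies can suffer exponential compounding. That is a similar message in a statistical model of control. Continuous thoughts can also shorten reasoning through superposition [10]. This is consistent with our results, since in the tree task no question reveals information about two nodes.

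**Adaptive continuous measurements.** The closest earlier work is in optimal recovery. Krieg, Novak, and Ullrich [5] recover a vector in $\mathbb R^d$ from $\lceil\log_2d\rceil+1$ adaptive continuous measurements, while an algorithm that is continuous throughout needs $d$. An exponential gap between continuous and discontinuous adaptivity is therefore already present in their work. It uses exact measurements and a $d$-dimensional output, and noise limits the gain [6]. Our gap holds for a one-bit output and a constant noise level.

The number $2^K-1$ appears in Ullrich's adaptive Borsuk–Ulam theorem [7]. It also appears in [8, Lemma 2.1], which encodes $K$ noisy adaptive scalar measurements in a continuous map to $\mathbb R^{2^K-1}$. That lemma is the nearest precedent for Theorem 2 when $n=1$. It allows the coordinates of the map to be arbitrary continuous functionals, whereas ours must be answers to actual questions. We know of no earlier counterpart of the exact count for chain rules, or of Theorems 3 and 4.

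**Topology and rounding.** That continuous devices cannot always make discrete choices is the glitch principle of Lamport and Palais [11]. Benson et al. [12] prove a related exponential query bound for a multiplexer with uncertain inputs. There the function is extended to a third truth value and the algorithm is unrestricted.

Our Lemma 2 is a tree version of Lebesgue's covering theorem. The shifted grids in Theorem 2 go back to Kolmogorov and Ostrand [13], and related tools give lists of size $n+1$ in replicable learning [14]. Vander Woude et al. [15] previously combined Brunn–Minkowski with such covering theorems, to count colours in a small ball.

## 6 Discussion and limitations

Our results do not contradict the no-free-lunch theorem of [1], which shows that some unstable rules are bad. They show that on some tasks all good short rules are unstable. An analysis covering those rules must allow two runs to separate and still reach the same answer.

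The tasks are constructed, and the rule learns about the ground truth only by asking questions. The lower bounds also use the topology of $\mathbb R^n$. Under the discrete metric every rule is stable, but then every imperfect hypothesis is at the maximal uniform distance from the ground truth. Theorem 2 assumes finitely many prompts and may produce a large stability constant.

As in [1], the hypothesis is chosen in the worst case. Theorem 4 therefore extends to randomized continuous rules when the hypothesis may depend on the random seed. We claim nothing for errors chosen independently of the seed. Finally, for typical ground truths on the real line, a gap remains between $\exp(\Omega(\sqrt{K\log K}))$ and $2^K$.

## A Proofs of the main results

We use four standard facts.

- **Brouwer.** A continuous self-map of a nonempty compact convex subset of Euclidean space has a fixed point.
- **McShane.** A real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space. We apply this coordinatewise.
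- **Brunn–Minkowski on the line.** Nonempty compact sets $E,E'\subset\mathbb R$ satisfy $|E+E'|\ge|E|+|E'|$.
- **Chernoff.** A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

### A.1 Proof for Theorem 1

For $p\in H$, the *blank map* $b_p$ is defined by (2) with the hints $p$ at all internal nodes, $0$ at all leaves and at the prompt, and $z\mapsto\phi z$ at the copy site.

**Lemma 1.** *Every map defined by (2) is $\phi$-stable and bounded by $B$. Changing each local answer by at most $\varepsilon$ changes the map by at most $\varepsilon$. If $D$ is continuous, each question in its run on $x_0$ with $b_p$ is a continuous function of $p$.*

*Proof.* For each site $s$, consider the map on all of $\mathcal X$ given by
$$q\mapsto\operatorname{clip}\bigl(\psi_s(q-s),\ \min\{B,(2B-\phi\|q-s\|)_+\}\bigr).$$
Each coordinate is a median of three $\phi$-Lipschitz functions, so this map is $\phi$-Lipschitz. It agrees with $g$ on the cell of $s$ and outside all cells. The only remaining case is that $q,q'$ lie in the cells of different sites $s,s'$. Then
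$$\|g(q)-g(q')\|\le4B-\phi\|q-s\|-\phi\|q'-s'\|\le\phi\|q-q'\|,$$
because $4B\le\phi\|s-s'\|$. Boundedness is immediate.

The second claim holds because clipping is $1$-Lipschitz in its first argument. Hence $(p,q)\mapsto b_p(q)$ is continuous, and the last claim follows by induction on the steps. ∎

Given $\xi\in H$ and a set $I_v\subseteq[r]$ for each internal node $v$, define the box
$$H(I,\xi)=\{p\in H:\ p_{v,i}=\xi_{v,i}\text{ whenever }i\notin I_v\}.$$

**Lemma 2 (Tree covering).** *Let $(U_w)$ be a cover of $H(I,\xi)$ by relatively open sets, indexed by the leaves, such that $w$ is $1$-valid for every $p\in U_w$. Then there is $p\in H(I,\xi)$ with the following property. In the union of the paths to the leaves $w$ with $p\in U_w$, every internal node $v$ has at least $|I_v|+1$ children.*

*Proof.* Let $\omega_w(p)=\min\{1,\operatorname{dist}(p,H(I,\xi)\setminus U_w)\}$, where the distance to the empty set is infinite. This function is continuous and is positive exactly on $U_w$. For an internal node $v$, let $\omega_v$ be the sum of $\omega_w$ over the leaves below $v$. The union of paths in the statement is $\{v:\omega_v(p)>0\}$.

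For each $v$ with $I_v\ne\emptyset$, choose vectors $z_{v\sigma}\in\mathbb R^{I_v}$, one per child, with two properties:

- $\sigma_iz_{v\sigma,i}>0$ for all $i\in I_v$;
- any $|I_v|$ or fewer of them are linearly independent.

They can be chosen one at a time, because finitely many proper subspaces do not cover an open orthant. Put
$$F_v(p)=\sum_\sigma\omega_{v\sigma}(p)\,z_{v\sigma}.$$
Replacing $p_{v,i}$ by $\operatorname{clip}(p_{v,i}-F_{v,i}(p),1)$, for all $v$ and $i\in I_v$, defines a continuous self-map of $H(I,\xi)$. Let $p$ be a fixed point.

We claim that $F_v(p)=0$ for all $v$. If $F_{v,i}(p)>0$, the fixed-point equation forces $p_{v,i}=-1$. Every child $v\sigma$ of positive weight lies on the path of a $1$-valid leaf. So it satisfies $\sigma_ip_{v,i}>-1$, which means $\sigma_i=-1$. Then $F_{v,i}(p)\le0$, a contradiction. The case $F_{v,i}(p)<0$ is symmetric.

Now let $v$ be internal with $\omega_v(p)>0$. It has at least one child of positive weight, which suffices if $I_v=\emptyset$. Otherwise, $F_v(p)=0$ is a nontrivial linear dependence among the vectors of those children. Hence there are at least $|I_v|+1$ of them. ∎

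*Proof of Theorem 1.* For each leaf $w$, let $U_w$ be the set of $p\in H$ such that $w$ is valid for $p$ and the run with $b_p$ visits every node on the path to $w$. Validity is an open condition and cells are open, so $U_w$ is open by Lemma 1.

Suppose these sets cover $H$. Apply Lemma 2 with $I_v=[n]$ for all $v$. The resulting run visits the root, and by induction at least $(n+1)^j$ nodes at depth $j$ for each $0\le j<K$. Cells are disjoint, so $D$ has at least $N_K(n)$ steps, contrary to assumption.

Hence some $p$ lies in no $U_w$. The set $C$ of nodes not visited by the run with $b_p$ is then a cut for $p$. Let $g_\pm=g_{p,C,y_\pm}$, and obtain $f_\pm$ from $g_\pm$ by changing the local answer at the prompt to $0$.

These hypotheses are $\phi$-stable and equal $g_\pm$ on $S$. They differ from $b_p$ only on cells of nodes in $C$, so both produce the same run as $b_p$. The common output is at distance at least $M$ from one of $y_+$ and $y_-$. ∎

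### A.2 Proof for Theorem 2

**Grids.** Put $\eta=\varepsilon'-\varepsilon$ and $\kappa=\eta/(2(n+1))$. For $i\in\{0,\dots,n\}$, define
$$\Gamma_i=\eta\Bigl(\mathbb Z^n+\tfrac{i}{n+1}(1,\dots,1)\Bigr),\qquad\mu_i(a)=\Bigl(\tfrac\eta2-\tfrac\kappa2-\operatorname{dist}(a,\Gamma_i)\Bigr)_+ .$$
If $\mu_i(a)>0$, then $a$ has a unique nearest point $[a]_i$ in $\Gamma_i$, at distance less than $\eta/2$. Two points with positive $\mu_i$ and different nearest points are more than $\kappa$ apart.

Every $a$ has $\mu_i(a)\ge\kappa/2$ for some $i$. Indeed, the one-dimensional midpoints $\eta(\mathbb Z+\frac12+\frac i{n+1})$, taken over all $i$, are spaced $2\kappa$ apart. So each coordinate of $a$ is at distance less than $\kappa$ from a midpoint for at most one $i$. There are $n$ coordinates and $n+1$ values of $i$, so some $i$ has $\operatorname{dist}(a,\Gamma_i)\le\eta/2-\kappa$.

**Simulated histories.** Index the first $N_K(n)$ steps of $D'$ by the words $c$ of length $0,\dots,K-1$ over $\{0,\dots,n\}$, in order of length. Let $a_c$ denote the answer at step $c$, and let $\bar a_c=\operatorname{clip}(a_c,B)$. For now, treat these answers as free variables.

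For a word $c$ of length between $1$ and $K$, set
$$\omega_c=\min\{\mu_i(\bar a_{c'}):\ c'i\text{ is a prefix of }c\},$$
where $c$ counts as its own prefix. Call $c$ *live* if $\omega_c>0$. The empty word is always live. Prefixes of live words are live. Choosing letters one at a time shows that, for all values of the answers, some word of length $K$ has $\omega_c\ge\kappa/2$.

For $x\in P$, we assign a history $\mathcal H_c$ to each live word, starting with $\mathcal H_\varnothing=(x)$. If $c$ is live and $|c|<K$, put $\hat q_c=D^{(|c|+1)}(\mathcal H_c)$. If $ci$ is also live, put $\mathcal H_{ci}=(\mathcal H_c,\hat q_c,\hat a)$. Here $\hat a$ is the earlier answer to $\hat q_c$ if that question already occurs in $\mathcal H_c$, and $\hat a=[\bar a_c]_i$ otherwise.

**The stable rule.** Whether $c$ is live, and the value of $\mathcal H_c$, depend only on $x$ and the answers at proper prefixes of $c$. Let $\Omega_c$ be the set of these tuples for which $x\in P$ and $c$ is live.

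On $\Omega_c$, the history takes finitely many values, because $P$ is finite and clipped answers are bounded. Two tuples in $\Omega_c$ have the same history if their distance is less than both $\kappa$ and the least distance between distinct prompts. Therefore every $\mathcal X$-valued function of $\mathcal H_c$ is Lipschitz on $\Omega_c$.

For $|c|<K$, let step $c$ of $D'$ be a Lipschitz extension of $\hat q_c$ to all tuples. For $|c|=K$, take a Lipschitz extension of the last answer in $\mathcal H_c$, clip it at $B$, and call the result $o_c$. The last question of $D'$ is $e(o)$, where
$$o=\frac{\sum_{|c|=K}\omega_c\,o_c}{\sum_{|c|=K}\omega_c}.$$
All $\omega_c$ and $o_c$ are bounded and Lipschitz, and the denominator is at least $\kappa/2$. So $o$ is Lipschitz and $\|o\|\le B$. Thus every step of $D'$ is Lipschitz, and $D'$ is stable.

**The risk.** Run $D'$ on $x\in P$ with a hypothesis $f$ that is $\varepsilon$-accurate for $g\in\mathcal G$. Let $c$ be a live word of length $K$. At each proper prefix $c'$ of $c$, the rule asks exactly $\hat q_{c'}$, so $a_{c'}=f(\hat q_{c'})$.

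Define $f'$ to answer the questions of $\mathcal H_c$ as $\mathcal H_c$ does, and to equal $g$ elsewhere. This is well defined, since repeated questions receive the same answer. On $S$, clipping at $B$ does not increase the error of $f$, and rounding adds less than $\eta/2$. So $f'$ is $\varepsilon'$-accurate for $g$.

By construction, $\mathcal H_c$ is the run of $D$ with $f'$. Since $\|g(x)\|\le B$, it follows that $\|o_c-g(x)\|\le R_{\varepsilon'}(D)$. Only live words contribute to $o$, so the same bound holds for $o$. Finally, $e(o)\in S$ and $g(e(o))=o$, so the output $f(e(o))$ is within $\varepsilon$ of $o$. ∎

### A.3 Proof for Theorem 3

**The task.** Let $j$ attain the maximum defining $\alpha_K(\phi,\delta)$, and put $\Lambda=1+\phi\delta\alpha_K(\phi,\delta)$. As in [1], define $E_1=0$ and
$$E_{k+1}=\begin{cases}\delta(\phi E_k+1),&1\le k\le j+1,\\ \delta E_k,&j+1<k<K.\end{cases}$$
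Then $E_{j+2}=\delta\sum_{i=0}^j(\phi\delta)^i$ and $E_K=\delta\alpha_K(\phi,\delta)$. In particular, $\phi E_K+1=\Lambda$.

Let $u$ be the first coordinate vector, and set
$$\bar y=(2+\Lambda\varepsilon)u,\qquad y_\pm=\bar y\pm\Lambda\varepsilon u,\qquad B=\|\bar y\|+\varepsilon\bigl(1+\phi\max_kE_k\bigr).$$
Thus $2\le\|y_\pm\|\le B$ and $M=\Lambda\varepsilon$.

Take the tree task with these parameters, $m=1$, and $h=K$. Add sites $t_1,\dots,t_K$, keeping all sites at mutual distance at least $4B/\phi$. In a ground truth with final answer $y_\pm$, let their local answers be
$$\psi_{t_k}(z)=\phi z\pm\varepsilon u\quad(k<K),\qquad\psi_{t_K}(z)=\bar y+\phi z\pm\varepsilon u .$$
All ground truths are $\phi$-stable by Lemma 1.

The greedy rule never uses the new sites, so Proposition 1 gives item 2. Applying Theorem 2 to the greedy rule with $\varepsilon'=2\varepsilon\le1/4$ gives item 3.

**Upper bound in item 1.** Consider the $\delta$-stable rule
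$$q_1=t_1,\qquad q_{k+1}=\begin{cases}t_{k+1}+\delta a_k,&1\le k\le j+1,\\ t_{k+1}+\delta(q_k-t_k),&j+1<k<K.\end{cases}$$
Run it with a ground truth $g$ whose final answer is $y_\pm$. By induction, $q_k=t_k\pm\varepsilon E_ku$, and the choice of $B$ ensures that the clipping in (2) is inactive at these points. The output is $\bar y\pm\varepsilon(\phi E_K+1)u=y_\pm$. So the prompt is recoverable, and all these questions lie in $S$.

Let $f$ be $\phi$-stable and $\varepsilon$-accurate for $g$. If the $k$-th questions in the runs with $f$ and $g$ are at distance $\Delta_k$, then their answers are at distance at most $\phi\Delta_k+\varepsilon$. Induction gives $\Delta_k\le\varepsilon E_k$, so the final error is at most $\Lambda\varepsilon$. Prepending constant steps, whose answers are ignored, gives the same bound for every length $L\ge K$.

**Lower bound in item 1.** Repeat the proof of Theorem 1 with one change. In the blank maps and in both hypotheses $f_\pm$, give the new sites the local answers above with the terms $\pm\varepsilon u$ deleted.

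These local answers depend on neither $p$ nor the sign. So every continuous rule with fewer than $N_K(n)$ steps again has identical runs with $f_+$ and $f_-$. By Lemma 1, $f_\pm$ is $\phi$-stable and $\varepsilon$-accurate for $g_\pm$. Hence $R^\phi_\varepsilon(D)\ge M=\Lambda\varepsilon$. ∎

### A.4 Proof for Theorem 4

We first compare small perturbations of all coordinates with arbitrary perturbations of a few.

**Lemma 3 (Comparison of perturbations).** *Let $Z\subseteq H$ be closed, let $0<\varepsilon\le1/4$, and let $\theta$ and $\xi$ be uniform on $H$. Independently of $\xi$, put each $i\in[r]$ in each $I_v$ independently with probability $\gamma=\varepsilon/2$. Then*
$$\Pr\bigl[\operatorname{dist}(\theta,Z)\le\varepsilon\bigr]\ \ge\ \Pr\bigl[H(I,\xi)\cap Z\ne\emptyset\bigr].$$

*Proof.* Each event says that a product of independent random intervals meets $Z$. On the left, each interval is the $\varepsilon$-neighbourhood in $[-1,1]$ of a uniform point. On the right, it is $[-1,1]$ with probability $\gamma$ and a uniform singleton otherwise.

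Consider first a nonempty closed set $Y\subseteq[-1,1]$. An interval of the second kind meets $Y$ with probability $\gamma+(1-\gamma)|Y|/2$. The set $(1-\gamma)Y+\gamma[-1,1]$ lies in $[-1,1]$, and each of its points is within $2\gamma=\varepsilon$ of $Y$. By Brunn–Minkowski, its measure is at least $(1-\gamma)|Y|+2\gamma$. So an interval of the first kind is at least as likely to meet $Y$. For empty $Y$, both probabilities vanish.

Now change the intervals from the second kind to the first, one coordinate at a time. Condition on the intervals in all other coordinates. The product meets $Z$ exactly when the remaining interval meets a certain set $Y$, namely the projection of the part of $Z$ that lies in the other intervals. This set is compact. Hence no change decreases the probability. ∎

*Proof of Theorem 4.* Let $Z$ be the set of $p\in H$ such that the run with $b_p$ visits no leaf that is $1$-valid for $p$. By Lemma 1, $Z$ is closed.

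**Step 1: if $\operatorname{dist}(\theta,Z)\le\varepsilon$, then the rule is $\varepsilon$-defeated at $\theta$.** Pick $p\in Z$ within distance $\varepsilon$ of $\theta$. Obtain $f_\pm$ from $g_\theta^\pm$ by replacing the hints $\theta$ with $p$, and the local answer at the prompt with $0$. By Lemma 1, these hypotheses are $\phi$-stable and $\varepsilon$-accurate.

They differ from $b_p$ only on the cells of leaves in $V(\theta)$. Since $1/2+\varepsilon<1$, those leaves are $1$-valid for $p$, so the run with $b_p$ does not visit them. The runs with $f_+$, $f_-$, and $b_p$ therefore coincide.

**Step 2: a box with enough free coordinates meets $Z$.** Call a subset of $[r]$ *large* if it has at least $\varepsilon r/4$ elements. Suppose that every $I_v^\circ$ is large and that $H(I^\circ,\xi)$ misses $Z$. Then the relatively open sets
$$U_w=\{p\in H(I^\circ,\xi):\ w\text{ is $1$-valid for $p$ and is visited by the run with }b_p\}$$
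cover the box. By Lemma 2, some run visits at least $(1+\varepsilon r/4)^{h-1}>L$ leaves, which is impossible.

**Step 3: membership in $Z$ is certified by at most $L$ nodes.** Fix $p^\circ\in Z$, and form a set $W$ of internal nodes from the run with $b_{p^\circ}$. Include every internal node that the run visits. For each visited leaf, also include one ancestor at which the $1$-validity of that leaf fails. Each step contributes at most one node, so $|W|\le L$.

Suppose $p$ agrees with $p^\circ$ on $W$. Then the run with $b_p$ is the same, and each visited leaf still fails to be $1$-valid. Hence $p\in Z$.

**Step 4: a random box usually meets $Z$.** Let $(I,\xi)$ be as in Lemma 3. The size of $I_v$ is binomial with mean $\varepsilon r/2$. So $I_v$ fails to be large with some probability $\beta\le e^{-\varepsilon r/16}$.

Generate $(I,\xi)$ in two stages.

1. Draw $\xi$, and draw independent sets $I_v^\circ$ from the law of $I_v$ conditioned on being large.
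2. Mark each internal node independently with probability $\beta$. At unmarked nodes, put $I_v=I_v^\circ$. At marked nodes, draw $I_v$ afresh, conditioned on not being large.

This gives the correct joint law.

Condition on the first stage. Step 2 provides $p^\circ\in Z\cap H(I^\circ,\xi)$, and Step 3 provides a set $W$ with $|W|\le L$. Neither depends on the marks. With conditional probability at least $1-L\beta$, no node of $W$ is marked.

On that event, set $p_v=p^\circ_v$ at unmarked nodes and $p_v=\xi_v$ at marked nodes. Then $p\in H(I,\xi)$, and $p\in Z$ by Step 3. Averaging over the first stage gives
$$\Pr\bigl[H(I,\xi)\cap Z\neq\emptyset\bigr]\ge1-Le^{-\varepsilon r/16}.$$
Lemma 3 and Step 1 complete the proof. ∎
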